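# Commit, Replan, or Anticipate? Time Inconsistency in Value-Incentivized Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-incentivized methods for online reinforcement learning (RL), such as MEX and the value-incentivized actor-critic (VAC), explore by maximizing one objective: the estimated value at the start of the episode, minus a Bellman loss. This objective is time-inconsistent, since an agent that solved it again at a later state would often change its plan. We compare the three classical responses to time inconsistency and find that their regrets differ sharply. The agent that *commits*, as VAC does, has worst-case regret $\widetilde\Theta(H^2S\sqrt{AT})$ in tabular Markov decision processes (MDPs) for large $T$. The lower bound holds for every adaptive tuning, even one that knows the MDP, and with action gaps that do not shrink with $T$. The agent that *replans* at every state has regret $\widetilde O(\min\{dH^2\sqrt T,\ d^2H^4/\Delta\})$ under linear Bellman completeness, where $\Delta$ is the minimum gap. The agent that *anticipates* its later decisions runs in polynomial time in finite MDPs, but under every tuning it can suffer linear regret for $e^{\Omega(H)}$ episodes in constant dimension.

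## 1 Introduction

Exploration bonuses and confidence sets are hard to build for general function approximators. An alternative, which goes back to Kumar and Becker (1982), is to bias the estimator toward hypotheses that promise more reward. Liu et al. (2023) developed this idea into the MEX framework. Yang, Dai, Xiao and Chi (2025) derived it from a regularized Lagrangian and obtained an actor-critic version, VAC. They prove regret $\widetilde O(dH^2\sqrt T)$ over $T$ episodes of a linear MDP with dimension $d$ and horizon $H$. This is a factor $\sqrt H$ above the minimax rate.

These methods place the incentive on the value at the *start* of the episode and then execute the maximizing policy to the end. In ordinary planning that choice is harmless, because the tail of an optimal plan is optimal. The value-incentivized objective lacks this property. We therefore ask:

> *Should a value-incentivized agent keep the plan it made at the start of the episode, and what does keeping it cost?*

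### 1.1 Our contribution

We analyze three agents that use the same loss and the same function classes.

- *The exact price of commitment.* In tabular MDPs with $S$ states and $A$ actions, VAC has regret $\Omega(H^2S\sqrt{AT})$ however its coefficient is tuned (Theorem 1). A constant coefficient attains this rate up to a logarithm (Theorem 2), which improves the bound of Yang et al. by $\sqrt A$. So the factor $\sqrt H$ belongs to the method and not to its analysis, and a further $\sqrt S$ is lost in tabular MDPs. Action gaps do not help.

- *Replanning restores logarithmic regret.* Moving the incentive to the current state gives regret polylogarithmic in $T$ on the same instances. The guarantee extends to general function classes and involves only gaps at states that optimal policies visit (Theorem 3).

- *Anticipation is exponentially costly.* Because VAC's loss depends on a separate actor, one can compute by backward induction a policy from which no later decision wants to deviate. This policy can fail to explore for exponentially many episodes (Theorem 4).

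### 1.2 Related work

**Exploration via optimistic estimation.** The best previous worst-case bound we know for tabular VAC is $\widetilde O(SAH^2\sqrt T)$, the case $d=SA$ of Yang et al. (2025). We know of no earlier lower bound for VAC or MEX beyond the minimax rates. These are $\sqrt{H^3SAT}$ in tabular MDPs (Domingues et al., 2021; Zamir et al., 2026) and $d\sqrt{H^3T}$ in linear MDPs (He et al., 2023). Mete et al. (2021) prove logarithmic regret for reward-biased likelihood on a fixed MDP. This does not conflict with Theorem 1, whose rarest transitions depend on $T$. ELEANOR (Zanette et al., 2020) and GOLF (Jin et al., 2021) also place optimism at the initial state, using confidence sets. Maximizing over plausible value functions at every state appears in Wen and Van Roy (2013) for deterministic systems.

**Gap-dependent regret.** Simchowitz and Jamieson (2019) treat tabular MDPs. For linear MDPs, He et al. (2021) obtain $\widetilde O(d^3H^5/\Delta)$. Zhang et al. (2026) obtain $\widetilde O(d^2H^3/\Delta+d^6H^5)$, along with a lower bound for methods with ellipsoidal bonuses. We charge an episode's regret to its first mistake, a device taken from Dann et al. (2021) and also used by Zhang et al.

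**Time inconsistency.** Our agents are the precommitted, naive and sophisticated planners of Strotz (1955) and Pollak (1968). Lesmana and Pun (2021) study RL when the task itself is time-inconsistent. Here the task is standard, and the exploration rule creates the inconsistency. Osband and Van Roy (2017) point out that sums of local bonuses overstate uncertainty. Theorem 1 shows a cost of aggregating it globally. Theorem 4 is similar in spirit to the lower bound for UCT of Coquelin and Munos (2007).

**Paper organization and notation.** Section 2 describes the objective and its inconsistency, Section 3 states the results, and the appendices contain the proofs. We write $(y)_+=\max\{y,0\}$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithms.

## 2 Background and Motivation

### 2.1 Background

**Episodic MDPs.** An MDP has horizon $H$, initial distribution $\rho$, transitions $P_h$ and rewards $r_h\in[0,1]$. Action sets are finite and may depend on the state. We write $x=(s,a)$, and $x_{i,h}$ is the pair visited at step $h$ of episode $i$. Let $\mathrm{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, and let $\Delta$ be the infimum of the positive gaps. The regret of the executed policies is
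$$\mathsf{Regret}(T)=\sum_{t=1}^T\big(V^\star(\rho)-V^{\pi_t}(\rho)\big).$$
Its expectation equals the expected sum of the gaps of all actions taken.

**The value-incentivized objective.** For a critic $f\in\mathcal Q=\prod_h\mathcal Q_h$ and an actor $\pi$, put
$$V^\pi_{f,h}(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}f_h(s,a),\qquad V^\pi_{f,H+1}=0,\qquad \mathbb P_h^\pi f=r_h+P_hV^\pi_{f,h+1}.$$
With targets $y_i=r_h(x_{i,h})+V^\pi_{f,h+1}(s_{i,h+1})$, the loss is
$$\mathcal L_{t,h}(f,\pi)=\sum_{i<t}\big(y_i-f_h(x_{i,h})\big)^2-\inf_{g\in\mathcal Q_h}\sum_{i<t}\big(y_i-g(x_{i,h})\big)^2\ \ge 0 .$$
Yang et al. average over the next action outside the square. That gives the same loss, because the resulting variance term cancels. In episode $t$, VAC executes the actor of
$$(f_t,\pi_t)\in\arg\max_{(f,\pi)\in\mathcal H}\Big\{V^\pi_{f,1}(\rho)-\alpha_t\sum_{h=1}^H\mathcal L_{t,h}(f,\pi)\Big\},\tag{1}$$
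where $\mathcal H=\mathcal Q\times\mathcal P$ for a policy class $\mathcal P$. Model-free MEX is the case where $\mathcal H$ pairs each critic with its greedy policy.

**One-hot MDPs.** Suppose the pairs at each step of a finite MDP are partitioned into at most $d$ *cells*, and pairs in a cell share their reward and transition law. With indicator features this is a linear MDP. The critic class of Yang et al. then consists of all functions of the cell bounded in absolute value by $H+1-h$. We call such an MDP *one-hot*, and *tabular* if its cells are singletons.

In one-hot MDPs we use this critic class and let $\mathcal P$ contain all Markov policies. In the tabular case this is the limit of their log-linear class as its radius $B\to\infty$. They take $B$ proportional to $T$.

### 2.2 Motivation: the incentive is time-inconsistent

Let $n(x)$ count the visits to cell $x$. Let $\widehat V^\pi$ and $\widehat d^\pi$ be the value and occupancy of $\pi$ in the empirical model. If all cells have been visited and the bounds on the critic are inactive, maximizing (1) over $f$ leaves
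$$\widehat V^\pi(\rho)+\frac1{4\alpha}\sum_x\frac{\widehat d^\pi(x)^2}{n(x)} .$$
This is the $\chi^2$-regularized objective of Nachum et al. (2019), with the optimistic sign. It serves only as intuition, and our proofs keep the bounds and the unvisited cells.

The bonus is quadratic in the occupancy. Consider a state reached with probability $p$, and an action there that has been tried $n$ times and looks worse by $\Delta$. Planning to try it gains about $p^2/(4\alpha n)$ and loses $p\Delta$. So the plan includes it only while $n\lesssim p/(\alpha\Delta)$. Once the state is reached, $p$ becomes $1$, and the same objective asks for $1/p$ times as many trials.

## 3 Three Value-Incentivized Agents

### 3.1 Algorithm development

**The committed agent** is VAC. It solves (1) and executes $\pi_t$.

**The replanning agent** solves the problem again at every state and keeps only the first action. We allow a loss threshold $\tau\ge0$, where $\tau=0$ gives VAC's own penalty.

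> **Algorithm 1 (replanning).** Input: $\alpha>0$ and $\tau\ge0$. At step $h$ of episode $t$, observe $s$ and play an action maximizing
> $$W_{t,h}(s,a)=\sup_{(f,\pi)\in\mathcal H}\Big\{f_h(s,a)-\alpha\sum_{k\ge h}\big(\mathcal L_{t,k}(f,\pi)-\tau\big)_+\Big\},$$
> with ties broken in a fixed order. Update the data when the episode ends.

**The equilibrium agent** also places the incentive at the current state, but evaluates each action under the decisions it will actually make later.

> **Algorithm 2 (equilibrium).** In episode $t$, for $h=H,\dots,1$ and every state $s$, let $\pi_{t,h}(s)$ be an action maximizing
> $$U_{t,h}(s,a)=\max_{f\in\mathcal Q}\Big\{f_h(s,a)-\alpha_t\sum_{k\ge h}\mathcal L_{t,k}(f,\pi_t)\Big\}.$$
> Execute $\pi_t$ and update the data.

The index $U_{t,h}$ involves only $\pi_{t,h+1},\dots,\pi_{t,H}$, so the recursion is well defined. In a one-hot MDP each index is the value of a convex quadratic program.

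### 3.2 Theoretical guarantees

A *tuning* is any rule that chooses $\alpha_t>0$, and breaks ties, before episode $t$. It may use the past data, the number $T$ and the true MDP.

**Theorem 1 (commitment, lower bound).** *Let $S\ge8$, $A\ge2$, $H\ge4\log_2S$ and $T\ge CS^4A^3H^6$. There is a tabular MDP with at most $S$ states per step, at most $A$ actions, a fixed initial state and $\Delta\ge c/(SAH)$, on which VAC satisfies, under every tuning,*
$$\mathbb E\,\mathsf{Regret}(T)\ \ge\ cH^2S\sqrt{AT}.$$
*The same holds for model-free MEX.*

**Theorem 2 (commitment, upper bound).** *In every one-hot MDP with at most $S$ states per step and $A$ actions, VAC with $\alpha_t=\sqrt{A/T}/H$ satisfies*
$$\mathbb E\,\mathsf{Regret}(T)\ \le\ CH^2S\sqrt{AT}\,\log(2SAHT).$$

With $A=2$ and $d=2S$, Theorem 1 reads $\Omega(dH^2\sqrt T)$, so no tuning improves the rate of Yang et al. With $S,A,H$ fixed, it gives regret $\Omega(\sqrt T)$ at a constant gap. The obstruction is that one coefficient governs all states. An incentive strong enough to correct a mistake at a rare state forces excessive exploration at common ones.

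For replanning we allow general function classes.

**Assumption 1.** Every $f_h\in\mathcal Q_h$ has $\|f_h\|_\infty\le H+1-h$. Every $(f,\pi)\in\mathcal H$ has $\mathbb P^\pi_hf\in\mathcal Q_h$ for all $h$. Some pair $(Q^\star,\widetilde\pi)\in\mathcal H$ has $\|V_h^\star-V^{\widetilde\pi}_{Q^\star,h}\|_\infty\le H/\sqrt T$ for all $h$.

Let $\mathcal N$ bound the sup-norm $1/T$-covering numbers of the classes $\mathcal Q_h$ and $\mathcal V_h=\{V^\pi_{f,h}:(f,\pi)\in\mathcal H\}$. Write $e_h=f_h-\mathbb P_h^\pi f$ for the Bellman error, and set
$$\omega_{t,h}(x)=\sup_{(f,\pi)\in\mathcal H}\frac{e_h(x)^2}{4H^2+\sum_{i<t}e_h(x_{i,h})^2}\ \le1 .$$
Let $d_{\mathsf E}$ be the supremum of $\sum_{t\le T}\omega_{t,h}(x_{t,h})$ over $h$ and all sequences of pairs. This is the generalized eluder dimension of Agarwal et al. (2023), applied to Bellman errors.

Finally, let $\gamma(\varepsilon)$ be the supremum, over policies that use only zero-gap actions, of the probability of visiting a state that has an action with gap in $(0,\varepsilon)$.

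**Theorem 3 (replanning).** *Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and $\beta=CH^2\log(2H\mathcal N/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathsf{Regret}(T)\ \le\ \frac{12H^2\beta\,\big(d_{\mathsf E}+\log(2/\delta)\big)}{\varepsilon}+\frac{T\varepsilon\,\gamma(\varepsilon)}2 .$$
*If $\tau=0$, this holds for $\varepsilon=6H\beta\alpha$. If $\tau=\beta$, it holds simultaneously for all $\varepsilon\in(0,6H\beta\alpha]$.*

Since $\gamma(\Delta)=0$, the choice $\tau=0$, $\alpha=\Delta/(6H\beta)$, $\delta=1/T$ gives expected regret $\mathrm{poly}(S,A,H)\log^2T$ on the MDP of Theorem 1. Only the location of the incentive has changed.

**Linear classes.** Assumption 1 holds in linear MDPs with the classes of Yang et al. once $B\ge\sqrt T\log A$ (their Appendix B). It also holds with greedy actors whenever their linear critic class is closed under the Bellman optimality operator. In both cases $\log\mathcal N=\widetilde O(d)$ and $d_{\mathsf E}\le2d\log(1+T)$. Taking $\tau=\beta$ and $\alpha=1$, with no knowledge of $\Delta$, gives
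$$\mathsf{Regret}(T)=\widetilde O\big(\min\{dH^2\sqrt T,\ d^2H^4/\Delta\}\big).$$
If $\gamma(\varepsilon)=O(\varepsilon^k)$, the same run has regret of order $T^{1/(2+k)}$ in $T$, up to logarithms.

The gap-dependent bound improves on that of Zhang et al. (2026) when $\Delta\gg1/(d^4H)$, and it does not need linear transitions. Their bound is better by a factor of up to $H$ for smaller gaps. Their algorithm is also computationally efficient, which we do not claim for Algorithm 1.

**When commitment wins.** The dependence on $d_{\mathsf E}$ cannot be dropped, as an example of Foster et al. (2018) shows. Take $H=1$, $T$ equally likely states, and two actions with rewards $1/2$ and $0$. Let $\mathcal Q$ contain $Q^\star$ and, for each state, the function that raises the second action's value to $1$ at that state only. With greedy actors, replanning errs at every new state and has expected regret $\Omega(T)$. A committed policy errs at no more than one state, so its total regret is at most $1/2$.

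**Theorem 4 (equilibrium).** *For every $H\ge3$ there is a one-hot MDP with $d=202$, at most three states per step and $\Delta=\Theta(1/\log H)$, on which Algorithm 2 satisfies, under every tuning and for every $T\le1.07^H$,*
$$\mathbb E\,\mathsf{Regret}(T)\ \ge\ \frac{cT}{\log H}-1 .$$

On this MDP the committed agent has regret $\widetilde O(H^2\sqrt T)$ and the replanning agent has regret $\widetilde O(H^4)$. The equilibrium agent foresees that its later decisions will spread over different actions. Spreading lowers a quadratic bonus by a constant factor, and these factors multiply along the horizon.

## 4 Conclusion

The location of a value incentive determines how well it explores. In tabular MDPs, commitment loses a factor $\sqrt{SH}$ against the minimax rate and cannot use action gaps. Replanning adapts to gaps, and anticipation can be exponentially slow. We do not know whether replanning also removes the factor $\sqrt S$ in the worst case. Our lower bounds concern exact maximizers with the quadratic loss, and other dual regularizers remain to be studied.

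## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agarwal, Jin, Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.
- Coquelin, Munos (2007). Bandit algorithms for tree search. *UAI*.
- Dann, Marinov, Mohri, Zimmert (2021). Beyond value-function gaps. *NeurIPS*.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Foster, Agarwal, Dudík, Luo, Schapire (2018). Practical contextual bandits with regression oracles. *ICML*.
- He, Zhou, Gu (2021). Logarithmic regret for reinforcement learning with linear function approximation. *ICML*.
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. *NeurIPS*.
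- Kumar, Becker (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automatic Control*.
- Lesmana, Pun (2021). A subgame perfect equilibrium reinforcement learning approach to time-inconsistent problems. arXiv:2110.14295.
- Liu et al. (2023). Maximize to explore: One objective function fusing estimation, planning, and exploration. *NeurIPS*.
- Mete, Singh, Liu, Kumar (2021). Reward biased maximum likelihood estimation for reinforcement learning. *L4DC*.
- Nachum et al. (2019). AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074.
- Osband, Van Roy (2017). On optimistic versus randomized exploration in reinforcement learning. arXiv:1706.04241.
- Pollak (1968). Consistent planning. *Review of Economic Studies*.
- Simchowitz, Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Strotz (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*.
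- Weissman et al. (2003). Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report.
- Wen, Van Roy (2013). Efficient exploration and value function generalization in deterministic systems. *NeurIPS*.
- Yang, Dai, Xiao, Chi (2025). Exploration from a primal-dual lens: Value-incentivized actor-critic methods for sample-efficient online RL. arXiv:2506.22401.
- Zamir, Boone, Zurek, Chen (2026). Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
- Zanette, Lazaric, Kochenderfer, Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.
- Zhang, Zheng, Xue (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.

## A Technical Lemmas

**Lemma 1.** *Let $(Z_i)$ be an adapted sequence and $y>0$. Each inequality below holds for all $t$ simultaneously with probability at least $1-e^{-y}$.*

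*(a) If $Z_i$ is conditionally centered and lies in a predictable interval of length $2R_i$, then $\sum_{i\le t}Z_i\le\frac\lambda2\sum_{i\le t}R_i^2+y/\lambda$ for fixed $\lambda>0$.*

*(b) If $Z_i\in[0,1]$ has conditional mean $\mu_i$, then $\sum_{i\le t}Z_i\le2\sum_{i\le t}\mu_i+y$. Also $\sum_{i\le t}\mu_i\le2\sum_{i\le t}Z_i+2y$.*

This is Ville's inequality, combined with Hoeffding's lemma for (a), and with $\mathbb Ee^{Z}\le e^{2\mu}$ and $\mathbb Ee^{-Z}\le e^{-\mu/2}$ for (b).

**Lemma 2 (Weissman et al., 2003).** *The empirical law of $n$ independent samples on $S$ points satisfies $\Pr(\|\widehat P-P\|_1\ge y)\le2^Se^{-ny^2/2}$.*

**Lemma 3 (Abbasi-Yadkori et al., 2011).** *If $\phi_t\in\mathbb R^d$, $\|\phi_t\|_2\le1$ and $\Lambda_t=\lambda I+\sum_{i<t}\phi_i\phi_i^\top$, then $\sum_{t\le T}\min\{1,\|\phi_t\|^2_{\Lambda_t^{-1}}\}\le2d\log(1+T/(d\lambda))$.*

The next lemma rewrites the objective in a one-hot MDP. Fix an episode, and regard states and cells at different steps as distinct. Let $n(x)$ and $\widehat P(\cdot|x)$ be the counts and empirical transitions, and call $\ell=1-r$ the *cost*. For a policy $\pi$ and a *bonus* $b\ge0$ on cells, define backward from $G=0$ after step $H$:
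$$G(x)=\begin{cases}\big(\ell(x)+\widehat PG(x)-b(x)\big)_+,&n(x)\ge1,\\0,&n(x)=0,\end{cases}\qquad G(s)=\sum_a\pi(a|s)G(s,a).$$
Write $\|b\|_n^2=\sum_xn(x)b(x)^2$. Let $\widehat d$ be the occupancy of $\pi$ in the empirical model, stopped at unvisited cells.

**Lemma 4 (cost form).**

*(a) For fixed $\pi$, the maximum of (1) over $f$ equals $H-\min_{b\ge0}\{G(\rho)+\alpha\|b\|_n^2\}$. Likewise, $U_{t,h}(x)=H+1-h-\min_{b\ge0}\{G(x)+\alpha\|b\|_n^2\}$.*

*(b) A minimizer of $G(\rho)+\alpha\|b\|_n^2$ has $b(x)\le\widehat d(x)/(2\alpha n(x))$ on visited cells.*

*(c) Every maximizer of MEX is a maximizer of VAC.*

*Proof.* The cellwise means of the targets obey the bound defining $\mathcal Q_h$. Hence the loss equals $\sum_xn(x)\widehat e(x)^2$, where $\widehat e=f-r-\widehat PV_f^\pi$.

Given $f$, put $\bar G=H+1-h-f_h\ge0$, so that $\bar G=\ell+\widehat P\bar G-\widehat e$ on visited cells. With $b=(\widehat e)_+$, backward induction gives $G\le\bar G$, and the penalty does not increase. Conversely, given $b$, we have $0\le G\le H+1-h$. So $f_h=H+1-h-G$ is a valid critic, and its residual is $\min\{b,\ell+\widehat PG\}\in[0,b]$. This proves (a).

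Lowering $b(x)$ by $\eta$ raises $G(\rho)$ by at most $\eta\,\widehat d(x)$, which gives (b).

For fixed $b$, choosing actions by backward induction minimizes $G$ at every state, and this policy is greedy for the critic $H+1-h-G$. So the two problems have the same optimal value, which gives (c). ∎

## B Proofs for the Committed Agent

### B.1 Proof of Theorem 1

By Lemma 4(c) it suffices to treat VAC.

**Notation and preparation.** We describe the MDP by its costs. A state has a single action unless stated otherwise.

- *Tracks.* The absorbing states $z_0,z_{1/2},z_1$ cost $0,\frac12,1$ per step.
- *Root.* The initial state $o$ costs $1$. It moves to $z_{1/2}$ and to $z_1$ with probability $1/3$ each, to a state $w$ with probability $Dp$, and otherwise to a state $u$.
- *Maze.* At $u$, the action $\mathsf{stop}$ costs $\frac12$ and leads to $z_0$. The action $\mathsf{enter}$ costs $0$ and leads to a complete binary tree of deterministic zero-cost actions with $2^j\in(S/8,S/4]$ leaves. Each leaf begins a lane that runs to step $H$. Each lane state has $A-1$ *exits*, which cost $1$ and lead to $z_0$. Before step $H$ it also has a zero-cost action that continues along the lane.
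- *Contexts.* There are $\lfloor S/4\rfloor$ context states at each of the steps $3,\dots,\lfloor H/2\rfloor$, and $D$ is their total number. The state $w$ begins a corridor with one state per step, each of cost $1$. Its transitions are chosen so that it is left for a uniformly random context. A context has two zero-cost actions. The action $\mathsf{safe}$ leads to $z_{1/2}$. The action $\mathsf{gamble}$ leads to $z_1$ (a *loss*) with probability $\frac12-\xi$, and otherwise to $z_0$.

Each step has at most $4+S/2\le S$ states. If $K$ is the number of exits, then
$$SAH/32\le K\le SAH,\qquad SH/32\le D\le SH .$$
For a large absolute integer $C_1$, set
$$m=(C_1KH)^2,\qquad \xi=\frac1{\sqrt m},\qquad p=\sqrt{\frac{Km}{DT}},\qquad \alpha_0=\frac{8p}{H\sqrt m}.$$
The assumption on $T$ gives $Dp\le0.01$. Hence $pT=mK/(Dp)\ge8m$ and $1/\alpha_0\ge\sqrt m$.

Only two kinds of action have positive gap. The action $\mathsf{enter}$ has gap $\frac12$. The action $\mathsf{safe}$ at step $h$ has gap $\xi(H-h)\ge\xi H/2=1/(2C_1K)$. This proves the bound on $\Delta$.

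Let $N_t(y)$ count the visits to $y$ in the first $t$ episodes. For a track, it counts visits at step 2. Draw the outcomes of every gamble in advance, and define these events:

- $\mathcal E_0$: for all $t\ge\sqrt m$, we have $N_t(z_{1/2}),N_t(z_1),N_t(u)\ge0.3t$ and $N_t(w)\le0.02t$.
- $\mathcal E_s$, for a context $s$: $N_t(s)\le m/2+2pt$ for all $t$, and for each $n\in[m,2m]$ the first $n$ gambles at $s$ contain at least $(\frac12+\xi)n$ losses.

Hoeffding's inequality gives $\Pr(\mathcal E_0^c)\le4\sum_{t\ge\sqrt m}e^{-t/5000}$. By Lemma 1(b), the first part of $\mathcal E_s$ fails with probability at most $e^{-m/2}$.

For the second part, let $X_n$ be the centered number of losses. It suffices that $X_m\ge5\sqrt m$ and $\max_{m\le n\le2m}|X_n-X_m|\le\sqrt m$. These events are independent. The first has probability bounded below for large $m$ by the Berry–Esseen theorem. The second has probability at least $3/4$ by Kolmogorov's inequality. So there is an absolute $c_0>0$ such that, for all large $C_1$,
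$$\Pr(\mathcal E_0\cap\mathcal E_s)\ge c_0,\qquad\Pr(\mathcal E_0^c)\le c_0/16 .$$

Call episode $t$ *bold* if $\alpha_t\le\alpha_0$. The next two lemmas are proved in Appendix B.2.

**Lemma 5 (weak incentives leave contexts trapped).** *On $\mathcal E_0\cap\mathcal E_s$, consider an episode that is not bold and starts with $n(s,\mathsf{gamble})\in[m,2m]$. Then VAC gives $\mathsf{gamble}$ probability zero at $s$.*

**Lemma 6 (strong incentives fill the maze).** *On $\mathcal E_0$, consider a bold episode that starts with $n(\mathsf{stop})\ge1/\alpha_0$. If VAC gives $\mathsf{stop}$ positive probability, then every exit has been used at least $1/(16\alpha_0)$ times.*

**Main proof.** Let $N_0=\lfloor c_0m/(4p)\rfloor$, and let $\mathcal B$ be the event that at least $N_0$ episodes are bold.

**Case 1: $\Pr(\mathcal B)\le c_0/4$.** Fix a context $s$. Boldness is decided before an episode, and every policy reaches $s$ with probability $p$. So the expected number of visits to $s$ during the first $N_0$ bold episodes is at most $c_0m/4$. By Markov's inequality it reaches $m$ with probability at most $c_0/4$. Also $\Pr(N_T(s)<pT/2)\le e^{-pT/8}\le c_0/4$.

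Hence, with probability at least $c_0/4$, the event $\mathcal E_0\cap\mathcal E_s$ holds, $s$ has fewer than $m$ bold visits, and $N_T(s)\ge pT/2$. By Lemma 5, $\mathsf{gamble}$ is then played fewer than $2m$ times at $s$. So $\mathsf{safe}$ is played at least $pT/4$ times. Summing over contexts,
$$\mathbb E\,\mathsf{Regret}(T)\ge D\cdot\frac{c_0}4\cdot\frac{pT}4\cdot\frac{\xi H}2=\frac{c_0}{32}H\sqrt{KDT}.$$

**Case 2: $\Pr(\mathcal B)>c_0/4$.** Each bold episode reaches $u$ with conditional probability at least $0.32$. By Hoeffding's inequality, the probability that $\mathcal B$ holds but fewer than $N_0/4$ bold episodes reach $u$ is at most $c_0/16$. So with probability at least $c_0/8$, the event $\mathcal E_0$ holds and at least $N_0/4$ bold episodes reach $u$.

On this event, $\mathsf{enter}$ is played at least $K/(16\alpha_0)$ times. Indeed, if some bold episode plays $\mathsf{stop}$ with $n(\mathsf{stop})\ge1/\alpha_0$, this follows from Lemma 6. Otherwise bold episodes play $\mathsf{stop}$ at most $2/\alpha_0$ times. Since $N_0\alpha_0\ge c_0C_1K$, we have $N_0/4-2/\alpha_0\ge K/(16\alpha_0)$ for large $C_1$. Therefore
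$$\mathbb E\,\mathsf{Regret}(T)\ge\frac{c_0}8\cdot\frac{K}{16\alpha_0}\cdot\frac12=\frac{c_0}{2048}H\sqrt{KDT}.$$

In both cases, $KD\ge S^2AH^2/1024$ completes the proof. ∎

### B.2 Proof of key lemmas

Let $t$ be the number of completed episodes and $\alpha$ the current coefficient. By Lemma 4(a), VAC's policy $\pi$ and some bonus $b$ jointly minimize $G(o)+\alpha\|b\|_n^2$.

#### B.2.1 Proof of Lemma 5

Since $m\le N_t(s)\le m/2+2pt$, we have $m\le N_t(s)\le4pt$. Hence $t\ge\sqrt m$ and
$$\kappa:=\frac1{2\alpha t}\le\frac{2p}{\alpha_0m}=\frac{\xi H}4\le\frac14 .$$

**Step 1: the route to $s$.** Each state $y$ on this route is reached by a unique path with no choice of action. The empirical transitions telescope, so $\widehat d(y)=N_t(y)/t$. By Lemma 4(b), $b\le\kappa<1$ at the root and at the corridor states before $s$. These states cost $1$, so their positive parts are inactive, and $G(o)$ is strictly increasing in $G(s)$. Lemma 4(b) also gives
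$$b(s,\mathsf{gamble})\le\frac{4p}{2\alpha m}\le\frac{\xi H}4 .$$

**Step 2: the tracks.** Let $z\in\{z_{1/2},z_1\}$. At every step of this track, both $t\widehat d$ and $n$ lie between $N_t(z)$ and $N_t(z)+N_t(w)\le\frac{16}{15}N_t(z)$. So $b\le\frac{16}{15}\kappa<\frac12$ on both tracks.

In particular, the positive parts are inactive on the track $z_{1/2}$. Raising one of its bonuses by a small $\eta$ therefore lowers $G(o)$ by at least $\eta N_t(z_{1/2})/t$. Optimality then forces $b\ge\frac{15}{16}\kappa$ at every step of that track.

**Step 3: comparing the actions.** Let $s$ be at step $h$, and put $k=H-h\ge H/2$. Using $\xi\le1/4$,
$$G(s,\mathsf{safe})\le k\big(\tfrac12-\tfrac{15}{16}\kappa\big),$$
$$G(s,\mathsf{gamble})\ge\big(\tfrac12+\xi\big)k\big(1-\tfrac{16}{15}\kappa\big)-\tfrac{\xi H}4\ \ge\ k\big(\tfrac12-\tfrac45\kappa\big)+\tfrac{\xi H}4 .$$
The second quantity is strictly larger. By Step 1, moving probability from $\mathsf{gamble}$ to $\mathsf{safe}$ would strictly lower the objective. ∎

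#### B.2.2 Proof of Lemma 6

Put $n_0=n(\mathsf{stop})$ and $b_0=b(\mathsf{stop})$. Since $t\ge n_0\ge\sqrt m$, we have $\widehat P(u|o)\ge1/4$. Let $Y=\widehat PG(o)\ge0$. After minimizing over the root's bonus, the objective is $\Psi(Y)+\alpha\sum_{x\ne o}n(x)b(x)^2$, where
$$\Psi(Y)=\min_{y\ge0}\{(1+Y-y)_++\alpha ty^2\}.$$
Its derivative is $\min\{1,2\alpha t(1+Y)\}$, which is at least $\lambda:=\min\{1,\alpha t\}$.

Because $\Psi$ is strictly increasing, $\pi$ uses only actions that minimize $G$ at $u$. Hence $G(u)=(\frac12-b_0)_+$.

Fix an exit $x$. Change the policy so that it goes from $u$ to $x$, and set $b(x)=1$ and $b(\mathsf{stop})=0$. This makes $G(u)=0$ and changes the penalty by at most $\alpha n(x)-\alpha n_0b_0^2$. Optimality gives
$$\alpha n(x)\ \ge\ \tfrac\lambda4\big(\tfrac12-b_0\big)_++\alpha n_0b_0^2\ \ge\ \tfrac1{16}\min\{\lambda,\alpha n_0\},$$
where the last step considers $b_0\le\frac14$ and $b_0>\frac14$ separately. Thus $n(x)\ge\frac1{16}\min\{1/\alpha,t,n_0\}\ge1/(16\alpha_0)$. ∎

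### B.3 Proof of Theorem 2

Assume $T\ge A$, since otherwise the trivial bound $HT$ suffices. Let $\iota=\log(2SAHT)$. By Hoeffding's inequality, Lemma 2 and a union bound over cells and counts, the following hold in all episodes with probability at least $1-1/(HT)$:
$$|(\widehat P-P)V^\star(x)|\le H\sqrt{\iota/n(x)},\qquad\|(\widehat P-P)(\cdot|x)\|_1\le2\sqrt{S\iota/n(x)}.$$
The complement contributes at most $1$ to the expected regret.

**Step 1: a comparator.** Let $\pi^\star$ be deterministic and greedy for $Q^\star$. Set $f=Q^\star$ on the at most $SH$ cells that $\pi^\star$ selects and on unvisited cells. Set $f=r+\widehat PV^\star$ elsewhere. Then $V_f^{\pi^\star}=V^\star$. Only the selected cells have a residual, so the total loss is at most $SH^3\iota$. By (1),
$$V^\star(\rho)\le V^{\pi_t}_{f_t,1}(\rho)-\alpha\sum_xn(x)\widehat e(x)^2+\alpha SH^3\iota,$$
where $\widehat e$ is the empirical residual of $(f_t,\pi_t)$.

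**Step 2: the executed policy.** Let $d_t$ be the true occupancy of $\pi_t$. Telescoping gives
$$V^{\pi_t}_{f_t,1}(\rho)-V^{\pi_t}(\rho)=\sum_xd_t(x)\,(f_t-\mathbb P^{\pi_t}f_t)(x).$$
On visited cells the Bellman error equals $\widehat e+(\widehat P-P)V^{\pi_t}_{f_t}$. Also $d_t\widehat e-\alpha n\widehat e^2\le d_t/(4\alpha n)$, since $d_t\le1$. So the regret of episode $t$ is at most $\alpha SH^3\iota+\sum_xd_t(x)\psi(n(x))$, where
$$\psi(0)=2H,\qquad\psi(n)=\frac1{4\alpha n}+2H\sqrt{\frac{S\iota}n}\quad(n\ge1).$$

**Step 3: summing.** In expectation, $d_t(x)$ may be replaced by the indicator of a visit. Each cell then contributes each $\psi(n)$ at most once. By Cauchy–Schwarz,
$$\mathbb E\,\mathsf{Regret}(T)\le1+\alpha TSH^3\iota+2SAH^2+\frac{SAH(1+\log T)}{4\alpha}+4H^2S\sqrt{AT\iota}.$$
Substituting $\alpha=\sqrt{A/T}/H$ completes the proof. ∎

## C Proof of Theorem 3

**Step 1: concentration of the loss.** For $g\in\mathcal Q_h$ and $V\in\mathcal V_{h+1}$, put $\bar g=r_h+P_hV$, $e=g-\bar g$ and $y_i=r_h(x_{i,h})+V(s_{i,h+1})$. Writing $x_i$ for $x_{i,h}$, define
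$$X(g)=\sum_{i<t}\big[(y_i-g(x_i))^2-(y_i-\bar g(x_i))^2\big]=\sum_{i<t}e(x_i)^2-2\sum_{i<t}e(x_i)\big(y_i-\bar g(x_i)\big).$$
Apply Lemma 1(a) to the last sum with both signs, $R_i=H|e(x_i)|$ and $\lambda=1/(2H^2)$. Take a union bound over $h$ and over $1/T$-nets of the two classes. Moving to a net point changes $X$ and $\sum e^2$ by $O(H)$. So with probability $1-\delta/2$, for all $t,h,g,V$,
$$\tfrac12\sum_{i<t}e(x_i)^2-\beta_0\le X(g)\le\tfrac32\sum_{i<t}e(x_i)^2+\beta_0,\qquad\beta_0=O\big(H^2\log(2H\mathcal N/\delta)\big).$$
We have $\mathcal L_{t,h}=X(f_h)-\inf_gX(g)$. Completeness gives $-\beta_0\le\inf_gX(g)\le X(\bar g)=0$. Choosing $\beta\ge2\beta_0+2H^2$, we obtain, for all $(f,\pi)\in\mathcal H$,
$$\tfrac12\Big(4H^2+\sum_{i<t}e_h(x_{i,h})^2\Big)\le\mathcal L_{t,h}(f,\pi)+\beta,\qquad\mathcal L_{t,h}(Q^\star,\widetilde\pi)\le\beta.\tag{2}$$

**Step 2: a bound at every state.** Let $\eta=\varepsilon/(6H\beta)$. Thus $\eta=\alpha$ if $\tau=0$, and $\eta\le\alpha$ if $\tau=\beta$. In both cases $\alpha(\mathcal L-\tau)_+\ge\eta(\mathcal L-\beta)$. The pair $(Q^\star,\widetilde\pi)$ and (2) give
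$$W_{t,h}(x)\ge Q_h^\star(x)-\eta H\beta .\tag{3}$$
By the definition of $\omega_{t,h}$, the AM–GM inequality and (2), every pair satisfies $e_h(x)\le\omega_{t,h}(x)/(2\eta)+\eta(\mathcal L_{t,h}+\beta)$. Hence
$$e_h(x)-\alpha(\mathcal L_{t,h}-\tau)_+\le\frac{\omega_{t,h}(x)}{2\eta}+2\eta\beta .$$
Put $W_{t,h}(s)=\max_aW_{t,h}(s,a)$ and $W_{t,H+1}=0$. Every pair remains available at the next state, so
$$V^\pi_{f,h+1}(s')-\alpha\sum_{k>h}(\mathcal L_{t,k}-\tau)_+\le W_{t,h+1}(s').$$
Since $f_h=r_h+P_hV^\pi_{f,h+1}+e_h$, the last two displays give
$$W_{t,h}(x)\le r_h(x)+P_hW_{t,h+1}(x)+\frac{\omega_{t,h}(x)}{2\eta}+2\eta\beta .$$
The executed policy $\pi_t$ is deterministic, Markov and greedy for $W_t$. Unroll the recursion along $\pi_t$ and use (3). For all $h$ and $s$,
$$V_h^\star(s)-V_h^{\pi_t}(s)\le\frac\varepsilon2+\frac{\Omega_h(s)}{2\eta},\qquad\Omega_h(s)=\mathbb E^{\pi_t}\Big[\sum_{k\ge h}\omega_{t,k}(x_k)\,\Big|\,s_h=s\Big].\tag{4}$$

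**Step 3: stopping at the first mistake.** Let $\sigma$ be the first step at which $\pi_t$ plays an action of positive gap. Let $R=(V_\sigma^\star-V_\sigma^{\pi_t})(s_\sigma)$, with $R=0$ if there is no such step. The regret of the episode equals $\mathbb E^{\pi_t}R$.

If the gap at $\sigma$ is at least $\varepsilon$, then $R\ge\varepsilon$, and (4) gives $R\le\Omega_\sigma(s_\sigma)/\eta$. A gap at $\sigma$ below $\varepsilon$ has probability at most $\gamma(\varepsilon)$, because only zero-gap actions precede $\sigma$. In that case we use (4) directly. Hence
$$V^\star(\rho)-V^{\pi_t}(\rho)\le\frac{\varepsilon\gamma(\varepsilon)}2+\frac1\eta\,\mathbb E^{\pi_t}\sum_h\omega_{t,h}(x_h).$$

**Step 4: summing.** Apply Lemma 1(b) to $Z_t=H^{-1}\sum_h\omega_{t,h}(x_{t,h})$. With probability $1-\delta/2$,
$$\sum_t\mathbb E^{\pi_t}\sum_h\omega_{t,h}(x_h)\le2H\big(d_{\mathsf E}+\log(2/\delta)\big).$$
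Neither event depends on $\varepsilon$. Substituting $1/\eta=6H\beta/\varepsilon$ proves the theorem. ∎

**The linear case.** The linear critics have $\|\phi_h\|_2\le1$ and parameters of norm at most $H\sqrt d$. By completeness, $e_h=\phi_h^\top\theta$ with $\|\theta\|_2^2/d\le4H^2$. So $\omega_{t,h}(x)\le\min\{1,\|\phi_h(x)\|^2_{\Lambda_t^{-1}}\}$ with $\lambda=1/d$, and Lemma 3 gives $d_{\mathsf E}\le2d\log(1+T)$. Covering the parameter balls gives $\log\mathcal N=\widetilde O(d)$.

## D Proofs for the Equilibrium Agent

### D.1 Proof of Theorem 4

**Notation and preparation.** Let $\Gamma=500\log(64H)$ and $m=\lceil20\Gamma\rceil$. Each step $h<H$ has two decision states, numbered 1 and 2, and a zero-cost absorbing state $z_0$. The initial state is a uniformly random decision state.

Each decision state has 100 exits. Every exit is its own cell, costs $1$ and leads to $z_0$. The two states also share one zero-cost cell $\mathsf{go}_h$. For $h<H-1$, it leads to a uniformly random decision state. The cell $\mathsf{go}_{H-1}$ leads to $z_0$ with probability $1/m$, and otherwise to a final state $z_1$ of cost $1$. So there are at most 202 cells per step, and every exit has gap $1/m$.

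By Lemma 4(a), Algorithm 2 chooses at each state a cell minimizing
$$J(x)=\min_{b\ge0}\{G(x)+\alpha\|b\|_n^2\},$$
where $G$ is computed under its own later choices. An exit has $J(x)=\varphi(\alpha n(x))$, where
$$\varphi(v)=\min_{y\ge0}\{(1-y)_++vy^2\}=\begin{cases}v,&v\le1/2,\\1-1/(4v),&v\ge1/2.\end{cases}$$
The function $\varphi$ is strictly increasing, and $y\mapsto\varphi(1/y)$ is convex.

When the agent exits, it therefore takes a least-used exit. If $E_{h,j}$ is the total number of exits taken from state $j$ at step $h$, the smallest exit count there is $n_{h,j}=\lfloor E_{h,j}/100\rfloor$.

For each $h<H$, consider three subsequences of episodes. The first consists of those that reach a decision state at step $h$. For $j=1,2$, the *$j$-marked* episodes are those among them whose policy prescribes an exit at state $j$ of step $h$. Membership is determined before the fair coin that selects the state. So each subsequence of coins defines a simple random walk $Y_i$.

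Let $\mathcal E$ be the event that:

- all these walks satisfy $|Y_i|\le i/1000+\Gamma$ for all $i$;
- the first $m$ outcomes of $\mathsf{go}_{H-1}$, drawn in advance, all equal $z_1$.

By Lemma 1(a) with $\lambda=1/500$, we have $\Pr(\mathcal E)\ge(1-1/m)^m-6/64\ge1/8$.

**Lemma 7 (balance).** *On $\mathcal E$, whenever $n_{h,j}\ge5\Gamma$, we have $n_{h,3-j}\ge0.98\,n_{h,j}$.*

**Lemma 8 (dilution).** *Let $2\le h<H$. Suppose that in some episode every exit at step $h$ has count at least $\nu\ge1$, and the empirical transition probabilities $\widehat p_1,\widehat p_2$ of $\mathsf{go}_{h-1}$ lie in $[0.49,0.51]$. If the policy exits at one or both states of step $h$, then $J(\mathsf{go}_{h-1})\ge\varphi(1.1\alpha\nu)$.*

**Main proof.** Work on $\mathcal E$, and suppose that $\mathsf{go}_{H-1}$ is used at least $m$ times. Let $M_h=\max_jn_{h,j}$ after $T$ episodes.

Just before the $m$-th use, both $\mathsf{go}_{H-1}$ and $z_1$ have count $m-1$. Splitting the bonus equally between them is optimal, so $J(\mathsf{go}_{H-1})=\varphi(\alpha(m-1)/2)$. This cell was chosen over the exits of the current state. Hence $M_{H-1}\ge(m-1)/2\ge9\Gamma$.

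Now let $h\ge2$ with $M_h\ge9\Gamma$. Consider an episode in which some $n_{h,j}$ rose from $M_h-1$ to $M_h$. By Lemma 7, at its start all exits at step $h$ had count at least $\nu=0.98(M_h-1)$. Since $n(\mathsf{go}_{h-1})\ge200\nu$, the bound on the walk gives $|\widehat p_1-\frac12|\le0.01$. So Lemma 8 applies.

This episode reached step $h$, so it chose $\mathsf{go}_{h-1}$ over all exits of some state at step $h-1$. Therefore
$$M_{h-1}\ge1.1\cdot0.98\,(M_h-1)\ge1.07M_h .$$
By induction, $T\ge M_1\ge1.07^{H-2}\cdot9\Gamma>1.07^H$, a contradiction.

So on $\mathcal E$, at least $T-m$ episodes take an exit. Hence $\mathbb E\,\mathsf{Regret}(T)\ge(T-m)/(8m)$. ∎

### D.2 Proof of key lemmas

#### D.2.1 Proof of Lemma 7

Take $j=1$ and drop the index $h$. Let $Y_i$ be the walk of the 1-marked episodes, with increment $+1$ when state 1 is selected. After $i$ such episodes, $E_1=(i+Y_i)/2$. On $\mathcal E$ this gives $i\le(2E_1+\Gamma)/0.999$, and hence
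$$\max_{i'\le i}|Y_{i'}|\le E_1/400+2\Gamma .$$

Suppose $E_1-E_2>100$, and consider the episodes since the last time this difference equalled $100$. At the start of each of them, $n_2<n_1$. In a 1-marked episode among them,
$$\varphi(\alpha n_2)<\varphi(\alpha n_1)\le J(\mathsf{go}_h),$$
so the policy exits at state 2 as well. Thus marked episodes change $E_1-E_2$ by the increment of the walk, and other episodes cannot increase it. In all cases,
$$E_1-E_2\le100+E_1/200+4\Gamma .$$
It follows that $n_2\ge0.995n_1-2-0.04\Gamma$. This is at least $0.98n_1$ when $n_1\ge5\Gamma$. ∎

#### D.2.2 Proof of Lemma 8

Say the policy takes the exit $x_1$ at state 1 and the cell $x_2$ at state 2. Put $v=\alpha\nu$. Then $J(x_2)\ge\varphi(v)$. This is immediate if $x_2$ is an exit. If $x_2=\mathsf{go}_h$, it holds because state 1 chose $x_1$ over the same cell.

Let $N=n(\mathsf{go}_{h-1})$, so that $N\ge\max\{200\nu,n(x_2)\}$. Fix a bonus attaining $J(\mathsf{go}_{h-1})$. Write $b_0=b(\mathsf{go}_{h-1})$, $b_j=b(x_j)$ and $G_j=G(x_j)$. Let $R$ be the part of $\|b\|_n^2$ from steps after $h$. Then $G_1=(1-b_1)_+$, and
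$$J(\mathsf{go}_{h-1})\ge(\widehat p_1G_1+\widehat p_2G_2-b_0)_++\alpha\big(Nb_0^2+\nu b_1^2+n(x_2)b_2^2+R\big).\tag{5}$$

**Case 1: $v\ge1/5$.** Drop the positive part in (5) and minimize the terms separately. Convexity of $\varphi(1/y)$ and $\widehat p_1^{\,2}+\widehat p_2\le0.7501$ give
$$J(\mathsf{go}_{h-1})\ge\widehat p_1\varphi\Big(\frac v{\widehat p_1}\Big)+\widehat p_2\varphi(v)-\frac1{4\alpha N}\ \ge\ \varphi(1.3v)-\frac1{800v}.$$
Since $\varphi'(y)=\min\{1,1/(4y^2)\}$, we have $\varphi'\ge1/(25v^2)$ on $[1.1v,1.3v]$. Hence $\varphi(1.3v)-\varphi(1.1v)\ge1/(125v)$, which proves the claim.

**Case 2: $v<1/5$.** At a minimizer, $b_0\le\widehat p_1G_1+\widehat p_2G_2$. So we can write $b_0=\widehat p_1y_1+\widehat p_2y_2$ with $0\le y_j\le G_j$. Then $b_0^2\ge0.24(y_1^2+y_2^2)$.

Replacing $b_j$ by $\widetilde b_j=b_j+y_j$ lowers $G_j$ to $\widetilde G_j=G_j-y_j$. For $k_1,k_2>0$ we have $k_1b^2+k_2y^2\ge\frac{k_1k_2}{k_1+k_2}(b+y)^2$. This gives
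$$\nu b_1^2+0.24Ny_1^2\ge0.97\,\nu\,\widetilde b_1^{\,2},\qquad n(x_2)b_2^2+0.24Ny_2^2\ge0.19\,n(x_2)\,\widetilde b_2^{\,2}.$$
Substituting into (5) and using $\widehat p_2\ge0.19$,
$$J(\mathsf{go}_{h-1})\ge\big[\widehat p_1\widetilde G_1+0.97v\,\widetilde b_1^{\,2}\big]+0.19\big[\widetilde G_2+\alpha\big(n(x_2)\widetilde b_2^{\,2}+R\big)\big].$$
The first bracket is at least $\widehat p_1\varphi(0.97v/\widehat p_1)=0.97v$. The second bracket is at least $J(x_2)\ge v$. So $J(\mathsf{go}_{h-1})\ge1.16v\ge\varphi(1.1v)$. ∎
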